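# The Cost of Reaching the Losers' Neighbors in Diffusion Multi-unit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $K$ identical units to buyers who have diminishing marginal values and hear of the sale only through invitations. The layer-based mechanism of Liu, Lian and Zhao promises the welfare and revenue of VCG among the seller's neighbors. We ask whether this benchmark can be enlarged by the buyers who are reachable through losers of that local auction. Under unit demand this costs nothing. Under multi-unit demand, every deterministic, truthful and individually rational mechanism that keeps the local welfare and pays no rewards loses a factor of more than $\sqrt K/2$, already with three buyers. Budget-balanced rewards do not help if the local guarantee also covers buyers reached through zero-value intermediaries. We give a reward-free mechanism that loses at most $\lceil\sqrt K\rceil$ on every graph and keeps the local welfare and revenue, while leaving fewer than $\sqrt K$ units unsold. If the benchmark is enlarged repeatedly, the best factor for the same classes of mechanisms lies between $K/(1+\ln K)$ and $K$.

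## 1 Introduction

A diffusion auction asks buyers to invite their own competitors. The first such auction, IDM, sells a single item [Li et al., 2017]. Full efficiency is incompatible with truthfulness, individual rationality and budget balance in this model [Takanashi et al., 2019]. Mechanisms are therefore usually compared with the VCG auction among the seller's neighbors, who form the *first layer*.

Most multi-unit designs assume unit demand [Zhao et al., 2018; Kawasaki et al., 2020; Guo et al., 2025; Zhang et al., 2026]. Liu et al. [2022] allowed diminishing marginal values and proposed the layer-based diffusion mechanism (LDM), whose welfare and revenue are at least those of first-layer VCG. They also argued by example that the incentives used for unit demand break down under multi-unit demand. Later mechanisms handle multi-unit or combinatorial demand [Fang et al., 2023; 2024; Li et al., 2024]. To our knowledge, however, no lower bound has shown that multi-unit demand is harder than unit demand.

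In this paper we prove such a bound and match it. We add to the local market the buyers who can be reached through its losers. Their invitations appear to be free, since a loser has nothing to protect. We then ask how well a mechanism can approximate the optimal welfare of the larger market without ever falling below the local one. The best factors are as follows, where $h_K=\sum_{l\le K}1/l$.

| Benchmark | Unit demand | Multi-unit demand, lower bound | Multi-unit demand, upper bound |
|---|---|---|---|
| Enlarged once | $1$ | $K/(2\sqrt K-1)$ | $\lceil\sqrt K\rceil$ |
| Enlarged twice or more | $1$ | $K/h_K$ | $K$ |

The lower bounds (Section 4) concern deterministic, truthful and individually rational mechanisms of two kinds. Those of the first kind keep the first-layer welfare and pay no rewards. Those of the second may pay any rewards that cause no deficit, but their guarantee must extend through intermediaries with zero value. Our mechanisms (Section 5) are of both kinds. They work on all graphs, need no prior information and earn at least the first-layer VCG revenue. The $\lceil\sqrt K\rceil$ mechanism may leave up to $\lceil\sqrt K\rceil-1$ units unsold.

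The closest earlier bound is due to Fang et al. [2023]. They show that $1/K$ is the best "weak efficiency" of non-wasteful mechanisms without rewards. Their benchmark includes buyers who are reachable only through winners, and their bound already holds under unit demand. Our benchmarks can be met exactly under unit demand, so the loss we find is caused by multi-unit demand.

## 2 The Model

We use the model of Liu et al. [2022]. A seller $s$ with neighbor set $\mathcal L_1$ has $K$ units. Buyer $i$ has a neighbor set $r_i$ and marginal values $v_i^1\ge\dots\ge v_i^K\ge0$, and $v_i(q)=\sum_{l\le q}v_i^l$. She is *null* if $v_i^1=0$. Her valuation is *flat at $\alpha$* if all her marginals equal $\alpha$.

Each buyer reports a valuation and a subset of her neighbors. A *chain* to $i$ is a simple path from $s$ to $i$ along reported links, and the buyers strictly between $s$ and $i$ are its *intermediaries*. A buyer is *valid* if she has a chain.

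A mechanism is defined for every finite set of buyers, and is deterministic throughout this paper. It maps the valid buyers' reports to allocations $\pi_i$ with $\sum_i\pi_i\le K$ and to payments $p_i$. Invalid buyers receive and pay nothing. Utility is $v_i(\pi_i)-p_i$, and $\mathcal{SW}$ is the total reported value of the allocation.

A mechanism is *incentive compatible* (IC) if reporting the true valuation and all neighbors is a dominant strategy. It is *individually rational* (IR) if the true valuation gives nonnegative utility under any invitations. A *reward* is a negative payment.

For a buyer set $S$, let $W_S(q)$ be the sum of its $q$ largest reported marginals, with $W_\emptyset=0$. Then $W(S)=W_S(K)$ is the welfare of VCG on $S$. Whenever marginals are ranked, ties are broken by buyer name and then by unit index.

**Definition 1.** Buyer $i$ is *outbid* by $S$ if she is null or $S$ has at least $K$ marginals strictly larger than $v_i^1$. Let $\Phi(S)$ be the set of buyers with a chain whose intermediaries are all outbid by $S$. Put
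$$Z_0=\Phi(\emptyset),\qquad Z_{t+1}=\Phi(Z_t),\qquad Z_\infty=\bigcup_t Z_t .$$

Thus $Z_0$ consists of the first layer and the buyers reachable through null buyers. It equals $\mathcal L_1$ when no first-layer buyer is null. The set $Z_1$ adds the buyers reachable through those who are outbid by this market. Since $\Phi$ is monotone, the sets $Z_t$ increase, and
$$\Phi(S)\subseteq S\quad\text{implies}\quad Z_\infty\subseteq S. \tag{1}$$

**Definition 2.** The *ratio* $\rho_t$ of a mechanism is the least $\rho\ge1$ such that $W(Z_t)\le\rho\cdot\mathcal{SW}$ on every profile.

**Definition 3.** An IC and IR mechanism is *safe* if it satisfies at least one of the following conditions.

- **(a)** On every profile, $\mathcal{SW}\ge W(\mathcal L_1)$ and $p_i\ge0$ for all $i$.
- **(b)** On every profile, $\mathcal{SW}\ge W(Z_0)$ and $\sum_i p_i\ge0$.

Condition (b) allows rewards. In return, it asks that the guarantee survive when an invitation is relayed by someone who wants no units, such as the intermediaries of Li et al. [2022].

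## 3 The Existing Mechanisms

We first examine what earlier methods achieve against these benchmarks. Our running example is the *three-buyer tree*, in which $s$ knows $A$ and $B$, and $B$ knows $D$.

### 3.1 Two Limits of LDM

Before allocating to a layer, LDM removes up to $K+\mu$ children of each buyer in it. It removes the children who have children of their own, and then the highest remaining ones. Here $\mu$ is a known bound on the number of the former. On the three-buyer tree LDM always removes $D$, so its ratio $\rho_1$ is infinite.

On general graphs LDM runs on a breadth-first search tree. This does not preserve IC, contrary to Corollary 2 of Liu et al. [2022]. Let $K=\mu=1$. The seller knows only buyer $i$, whose value is $1$. Buyer $i$ knows $g,h,j,w$, whose values are $3,2,0,0$, and $j$ also knows $w$.

If $i$ invites everyone, then $g$ and $h$ are removed, and she wins with utility $1$. If she does not invite $w$, then $w$ becomes a child of $j$. Now $j$ and $g$ are removed, and $i$ receives a reward equal to the value of $h$, which is $2$. For this reason we define our mechanism directly on graphs.

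### 3.2 The Existing Methods and Ours

**Graph exploration.** MUDAN [Fang et al., 2023] follows the invitations of buyers who can no longer win. We use the following variant of that idea as a subroutine. The buyers in $U$ only relay invitations in it.

> **Algorithm 1: Exploration**
>
> **Input:** a set $U$ of valid buyers, a supply $f\ge1$ and a reserve price $\tau\ge0$.
>
> 1. Call a valid buyer $j\notin U$ *active* if $v_j^1>\tau$. Set $X=U\cup\mathcal L_1$.
> 2. The *leaders* are the $f$ active buyers in $X$ with the highest first marginals, or all active buyers in $X$ if there are fewer. Add to $X$ the buyers invited by its non-leaders. Repeat until $X$ stops growing.
> 3. Sell $f$ units to $X\setminus U$ by VCG, with the seller bidding $\tau$ for each unit and winning ties.

The final set $X$ contains every buyer who has a chain with no final leader as an intermediary.

**Lemma 1.** *For fixed $U$, $f$ and $\tau$, Algorithm 1 is IC and IR for the buyers outside $U$. A buyer who wins $q$ units pays at least $q\tau$.*

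The proof is in Appendix A.

**Proposition 1.** *Under unit demand there is a safe mechanism with $\rho_\infty=1$.*

*Proof.* Run Algorithm 1 with $U=\emptyset$, $f=K$ and $\tau=0$. Under unit demand no final leader is outbid by $X$, so $\Phi(X)\subseteq X$. By (1), $\mathcal{SW}=W(X)\ge W(Z_\infty)$. ∎

**Why multi-unit demand is harder.** A buyer with multi-unit demand can decide whether another buyer loses. Suppose that we follow the invitations of VCG losers on the three-buyer tree, with valuations $(5,5)$, $(1,1)$ and $(9,9)$ for $A$, $B$ and $D$. A truthful $A$ gets nothing. If she reports $(5,0)$, then $B$ wins a unit, $D$ is never reached, and $A$ keeps the other unit.

Existing methods do not resolve this problem. MUDAN-$m$ [Fang et al., 2023] gives up the first-layer welfare guarantee. MetaMSN [Fang et al., 2024] assumes that a buyer who remains a winner cannot change the allocation, which fails here. Its variant MetaMSN-m drops that assumption, but applied to VCG it sells both units in the first layer. The next section shows that every safe mechanism must lose a large factor.

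## 4 Lower Bounds on Trees

**Theorem 1.** *For $K\ge2$, every safe mechanism has*
$$\rho_1\ \ge\ \frac{K}{2\sqrt K-1}\ >\ \frac{\sqrt K}{2}.$$
*Under condition (a), the three-buyer tree suffices.*

**Theorem 2.** *For $K\ge2$, every safe mechanism has $\rho_\infty\ge\rho_2\ge K/h_K$. Under condition (a), a tree with four buyers suffices.*

The full proofs are in Appendix B. They rest on three steps.

1. **Entitlement.** If $A$ demands only $m$ units, then $B$ can secure the other $K-m$ by hiding $D$. Unless $B$ is rewarded, she must keep them, however small her values are.
2. **One contested unit.** Let the first $m-1$ marginals of $A$ be very large. Then $D$ competes for a single unit. This bounds the price of $A$'s $m$-th unit by what it would be if $D$ wanted only one unit.
3. **One price list.** The prices offered to $A$ do not depend on her report, so the bound holds for all $m$ simultaneously. A buyer who wants one unit cannot take many units from $A$ without reducing welfare. Hence a buyer who wants all $K$ cannot take many either.

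Under condition (a), the proofs need the absence of rewards only on the tree with two first-layer buyers who have at most one child each. LDM pays no rewards there. Rewards that arise only in larger networks therefore cannot avoid the bounds.

A deficit-free mechanism with $\rho_1=1$ would satisfy condition (b), so Theorem 1 also gives the following.

**Corollary 1.** *For $K\ge2$, no deterministic IC and IR mechanism with nonnegative revenue always achieves welfare $W(Z_1)$.*

## 5 A Matching Mechanism on Graphs

The lower bound suggests that only the first marginals of invited buyers should be used to displace local winners. Our *block release mechanism*, BRM$(k)$, does this for a parameter $k\in\{1,\dots,K\}$. It has three steps.

1. **Price a block.** Find the total value $\tau$ of the $k$ least valuable units in the local allocation.
2. **Release.** A local winner gives up her share of this block if some outside buyer whom she cannot hide values one unit above $\tau$.
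3. **Resell.** Offer the released units at a reserve price of $\tau$ each. One sale then pays for the whole block.

> **Algorithm 2: BRM$(k)$**
>
> 1. Let $U=Z_0$, and let $U^+$ be its non-null buyers. If $U^+=\emptyset$, then all valid buyers are null; sell nothing.
> 2. Let $w_1\ge\dots\ge w_K$ be the top marginals of $U^+$, and let $\tau=w_{K-k+1}+\dots+w_K$. Buyer $i\in U^+$ owns $x_i$ of the top $K$ marginals and $y_i$ of the top $K-k$.
> 3. For $i\in U^+$, let $\delta_i$ be the largest first marginal of a buyer outside $U$ who has a chain avoiding $i$, or $0$ if there is none. Write $W_{-i}=W_{U\setminus\{i\}}$ and
> $$C_i=\max\{W_{-i}(K),\ \delta_i+W_{-i}(K-k)\}.$$
> 4. If $\delta_i\le\tau$, set $\pi_i=x_i$ and $p_i=C_i-W_{-i}(K-x_i)$.
> 5. If $\delta_i>\tau$, say that $i$ is *cut*. Set $\pi_i=y_i$ and $p_i=C_i-\delta_i-W_{-i}(K-k-y_i)$.
> 6. Let $f=\sum_{i\text{ cut}}(x_i-y_i)$. If $f\ge1$, run Algorithm 1 on $(U,f,\tau)$.
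> 7. All remaining buyers receive and pay nothing.

Steps 4 and 5 give $i$ her outcome in a VCG auction among $U^+$ and one imaginary bidder, who offers $\delta_i$ for $k$ units and nothing for fewer. The buyers in $U$ receive $K-f$ units in total, so the allocation is feasible. The algorithm runs in polynomial time.

As an example, take the three-buyer tree with $K=4$ and $k=2$. Let $v_A=(6,5,4,3)$, $v_B=(1,1,1,1)$ and $v_D=(20,9,8,2)$. Then $\tau=7$ and $\delta_A=20$, so $A$ is cut to two units and pays $2$. Buyer $D$ takes both released units and pays $14$. The welfare is $40$ and the revenue is $16$, while $W(Z_1)=43$. Both LDM and first-layer VCG have welfare $18$ and revenue $4$.

**Theorem 3.** *BRM$(k)$ is IC and IR on every graph, and it pays no rewards.*

**Proposition 2.** *BRM$(k)$ has $\mathcal{SW}\ge W(Z_0)$. Unless all valid buyers are null, it leaves at most $k-1$ units unsold.*

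*Proof.* If $f=0$, the allocation is optimal for $U$. If $f\ge1$, there is an active buyer. Algorithm 1 then ends with a leader, since otherwise it would reach every valid buyer. Hence at least one of the $f\le k$ released units is sold, to a buyer who values it above $\tau$. The buyers in $U$ lose a total value of at most $\tau$. ∎

Thus BRM$(k)$ satisfies both (a) and (b).

**Theorem 4.** *The revenue of BRM$(k)$ is at least that of VCG on $Z_0$, which is at least that of VCG on $\mathcal L_1$.*

**Theorem 5.** *BRM$(k)$ has $\rho_1\le\max\{k,K/k\}$. Moreover, BRM$(1)$ has $\rho_\infty\le K$.*

Theorems 3–5 are proved in Appendix C. Taking $k=\lceil\sqrt K\rceil$ and $k=1$ gives our main conclusion.

**Corollary 2.** *For $K\ge2$, the best ratio $\rho_1$ of a safe mechanism lies between $K/(2\sqrt K-1)$ and $\lceil\sqrt K\rceil$. For $2\le t\le\infty$, the best ratio $\rho_t$ lies between $K/h_K$ and $K$. The same bounds hold if the first-layer VCG revenue is also required.*

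## 6 Conclusions

Under unit demand, the invitations of losers can be used at no cost. Under multi-unit demand, safe mechanisms lose a factor of $\Theta(\sqrt K)$ after one enlargement of the market, and a nearly linear factor after two. This gives a quantitative form to the difficulty described by Liu et al. [2022].

Several cases remain open. Our quantitative bounds do not cover mechanisms that pay unrestricted rewards while guaranteeing only $W(\mathcal L_1)$; for the deficit-free ones we have only Corollary 1. They also do not cover approximate local guarantees or truthfulness in expectation. Finally, we do not know whether $\rho_1=O(\sqrt K)$ is possible when every unit must be allocated.

# Appendix

## A Missing Proof in Section 3

*Proof of Lemma 1.* Fix $j\notin U$ and the other reports. Consider a reference run in which $j$ is active and ranked first. Her invitations are never followed, so the final set $X^*$ of this run does not depend on her report. If $j\notin X^*$, she is never reached, whatever she reports.

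Otherwise, take any report of $j$. As long as $j$ is absent or is a leader, the actual run has the same sets and leaders as the reference run.

**Case 1.** She is a leader whenever she is present. Then the actual final set is $X^*$.

**Case 2.** She is first present without being a leader at some set $Y\subseteq X^*$. Then she is inactive, or $f$ active buyers of $Y$ rank above her. Step 3 gives her nothing and charges her nothing on every superset of $Y$, including $X^*$ and the actual final set.

In both cases her outcome is that of Step 3 on the fixed set $X^*$. That auction is truthful and IR, and the seller's bids make each unit cost at least $\tau$. ∎

## B Missing Proofs in Section 4

### B.1 The Instances

Fix a safe mechanism and numbers $\delta>1$, $0<\beta<1/4$ and $M>\delta$. Put $\delta'=\delta+\beta$, and let $T>K\delta'$ be an integer multiple of $\beta$. Define
$$d=(\delta,\dots,\delta),\qquad d'=(\delta',0,\dots,0),\qquad a^{m,t}=(\underbrace{T,\dots,T}_{m-1},t,0,\dots,0),$$
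where $1\le m\le K$ and $t$ lies in the grid $\{2\beta,3\beta,\dots,T\}$. Let $F$ be the finite set of pairs $(a^{m,t},c)$ with $c\in\{d,d'\}$.

The network consists of two paths,
$$s\to A_1\to\dots\to A_n\to E\qquad\text{and}\qquad s\to B_1\to\dots\to B_n\to D.$$
We choose one buyer $A=A_i$ and one buyer $B=B_j$. All other $A_l$ and $B_l$ are null and invite their successors. Buyer $B$ is flat at $\beta$ and also invites her successor. We use two kinds of profiles.

- In $\theta(a,c)$, buyer $A$ reports $a$ and does not invite her successor, and $D$ reports $c$. To the mechanism, this is a truthful profile of the network in which $A$ is a leaf.
- In $\theta^*$, buyer $A$ is flat at $1$ and invites her successor, $D$ reports $d$, and $E$ is flat at $M$.

Long paths are known to make rewards expensive [Li et al., 2017]. We use them to find positions where rewards are negligible.

**Lemma 2.** *We can choose $n$, $i$ and $j$ so that the following hold.*

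1. *$\mathcal{SW}\ge W(\{A,B\})$, whatever $A$, $B$, $D$ and $E$ report.*
2. *$p_B>-\beta$ in $\theta(a,c)$ for every $(a,c)\in F$, and $p_A>-\beta$ in $\theta^*$.*

*Proof.* Under condition (a), take $n=1$. Under condition (b), part 1 holds for every choice, because $A,B\in Z_0$.

For part 2, let $V=K\max\{T,M\}$. Fix $i$ and $(a,c)\in F$, and make $B$ null in $\theta(a,c)$. The resulting profile does not depend on $j$. Its utilities are nonnegative by IR. Their sum is the welfare minus the revenue, so it is at most $V$. Hence at most $V/\beta$ of the buyers $B_j$ have utility at least $\beta$.

Any other $B_j$ could report the valuation flat at $\beta$. Since she is null, IC implies that this report gives her a payment greater than $-\beta$. Thus each $i$ excludes at most $|F|V/\beta$ values of $j$.

The same argument, applied to $\theta^*$ with $A$ null, shows that each $j$ excludes at most $V/\beta$ values of $i$. For $n>(|F|+1)V/\beta$, some pair $(i,j)$ is not excluded. ∎

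We fix such a choice, and call part 1 *the guarantee*.

### B.2 The Prices Offered to $A$

**Observation 1.** *In $\theta(a^{m,t},c)$ with $c\in\{d,d'\}$, buyer $A$ receives at least $m-1$ units, and at least $m$ if $t=T$. Buyer $B$ receives at least $K-m$ units.*

*Proof.* The buyers other than $A$ contribute at most $K\delta'<T$ to the welfare. The guarantee therefore requires that every marginal of $A$ equal to $T$ be served.

Now suppose that $B$ hides her successor and reports a valuation flat at $\beta'\in(0,\beta)$. Only $A$ and $B$ are then valid and non-null. The guarantee forces the unique optimal allocation, which gives $K-m$ units to $B$. By IR she pays at most $(K-m)\beta'$.

Letting $\beta'\to0$, IC shows that her truthful outcome satisfies $\beta\pi_B-p_B\ge(K-m)\beta$. Since $p_B>-\beta$, we get $\pi_B>K-m-1$. ∎

We next use two standard consequences of truthfulness, price lists and weak monotonicity (see Bikhchandani et al. [2006]), and derive the forms we need.

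For $c\in\{d,d'\}$, let $P_c(q)$ be the least payment of $A$ over all profiles $\theta(a,c)$ in which she receives at least $q$ units. This minimum exists, because IC makes her payment a function of her quantity and $a^{K,T}$ receives $K$ units. The function $P_c$ is nondecreasing. Applying IR to the null valuation gives $P_c(0)\le0$.

By IC, her utility in $\theta(a,c)$ is at least $a(q)-P_c(q)$ for every $q$. It is also at most $a(\pi_A)-P_c(\pi_A)$. Hence
$$\pi_A\text{ maximizes }a(q)-P_c(q). \tag{2}$$

Write $\lambda_c(m)=P_c(m)-P_c(m-1)\ge0$. The next lemma is the key step.

**Lemma 3.** *For every $m$, we have $\lambda_d(m)\le\lambda_{d'}(m)+2\beta$.*

*Proof.* Consider $\theta(a^{m,t},c)$. By (2), if $A$ receives at least $m$ units then $\lambda_c(m)\le t$, and if she receives exactly $m-1$ then $\lambda_c(m)\ge t$. Taking $t=T$ gives $\lambda_d(m)\le T$. We may therefore assume $\lambda_{d'}(m)<T$.

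Let $t$ be the least grid point strictly above $\lambda_{d'}(m)$, so that $t\le\lambda_{d'}(m)+2\beta$. In $\theta(a^{m,t},d')$, buyer $A$ receives at least $m$ units and $B$ receives at least $K-m$. Thus $D$ receives nothing. Let $p'$ be her payment.

In $\theta(a^{m,t},d)$, Observation 1 leaves at most one unit for $D$. Suppose that she receives it and pays $p$. Then IC for her two valuations gives
$$\delta-p\ge-p'\ge\delta'-p,$$
which contradicts $\delta'>\delta$. So she receives nothing here either. Since $t>\beta$, the guarantee now forces $A$ to receive $m$ units. Hence $\lambda_d(m)\le t$. ∎

**Observation 2.** *If $a$ is flat at $\alpha>\beta$, then $K-\pi_A\le\delta'/(\alpha-\beta)$ in $\theta(a,d')$.*

*Proof.* The guarantee gives $K\alpha\le\mathcal{SW}\le\alpha\pi_A+\beta(K-\pi_A)+\delta'$. ∎

### B.3 Proofs of the Lower Bounds

*Proof of Theorem 1.* We compare two profiles of the form $\theta(a,c)$. Let $x$ be the quantity of $A$ when she is flat at $1$ and $c=d$. Let $x'$ be her quantity when she is flat at $1-3\beta$ and $c=d'$. If $x<x'$, then (2) and Lemma 3 give
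$$x'-x\le P_d(x')-P_d(x)\le P_{d'}(x')-P_{d'}(x)+2\beta(x'-x)\le(1-\beta)(x'-x),$$
which is impossible. Hence $x\ge x'$, and Observation 2 gives $K-x\le\delta'/(1-4\beta)$.

In the first profile, therefore,
$$\mathcal{SW}\le x+\delta(K-x)\le K+\frac{(\delta-1)\delta'}{1-4\beta}.$$
In that profile $B$ is outbid by $Z_0$, which contains $A$. So $D\in Z_1$ and $W(Z_1)=K\delta$. Taking $\delta=\sqrt K$ and $\beta\to0$ gives
$$\rho_1\ge\frac{K\sqrt K}{2K-\sqrt K}=\frac K{2\sqrt K-1}.\qquad∎$$

*Proof of Theorem 2.* We first bound the price of all $K$ units. For $q<K$, let $a$ be flat at $\alpha=2\beta+\delta'/(K-q)$. By Observation 2, buyer $A$ receives some quantity $x>q$ in $\theta(a,d')$. By (2),
$$P_{d'}(x)-P_{d'}(q)\le\alpha(x-q)\le\sum_{l=q}^{x-1}\Big(2\beta+\frac{\delta'}{K-l}\Big).$$
Start at $q=0$, and repeat with $x$ in place of $q$ until $K$ is reached. This gives $P_{d'}(K)-P_{d'}(0)\le2\beta K+\delta'h_K$. Lemma 3 and $P_d(0)\le0$ then give
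$$P_d(K)\le4\beta K+\delta'h_K.$$

In $\theta^*$, buyer $A$ can hide her successor and buy $K$ units at this price. Thus $\pi_A-p_A\ge K-P_d(K)$. Since $p_A>-\beta$, fewer than $\delta'h_K+(4K+1)\beta$ units remain for $E$. Therefore
$$\mathcal{SW}\le K\delta+M\big(\delta'h_K+(4K+1)\beta\big).$$

As before, $D\in Z_1$. Since $\delta>1$, buyer $A$ is outbid by $Z_1$. So $E\in Z_2$ and $W(Z_2)=KM$. Letting $M\to\infty$, $\beta\to0$ and $\delta\to1$ gives $\rho_2\ge K/h_K$. ∎

## C Missing Proofs in Section 5

### C.1 Incentive Compatibility

*Proof of Theorem 3.* Whether a buyer belongs to $U$ does not depend on her own report.

**Case 1: $i\in U$.** If $i$ reports a non-null valuation, her invitations play no part in the definition of $U$. The chains that define $\delta_i$ avoid her. So $U$ and $\delta_i$ are the same for all her non-null reports, and she faces a VCG auction against fixed opponents. That auction is truthful and IR, and its payments are nonnegative.

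A null report gives her utility zero. Truth is therefore optimal if her valuation is non-null. It is also optimal if she is null, because no report earns her a reward.

**Case 2: $j\notin U$.** Her report affects none of $U$, $\tau$, $x_i$ and $y_i$. Consider the reports that make her active, and fix $i\in U^+$. If $j$ has a chain avoiding $i$, then $i$ is cut under all these reports. Otherwise $j$ lies on no chain avoiding $i$, and $\delta_i$ does not depend on her report.

Hence all her active reports lead to the same supply $f$. If $f=0$, she always receives and pays nothing. If $f\ge1$, her outcome under every report equals her outcome in Algorithm 1 with the fixed input $(U,f,\tau)$, since an inactive report yields no units and no payment in either. Lemma 1 completes the proof. ∎

### C.2 Revenue

*Proof of Theorem 4.* In VCG on $U$, null buyers pay nothing and $i\in U^+$ pays $p_i^0=W_{-i}(K)-W_{-i}(K-x_i)$. If $i$ is not cut, then $p_i\ge p_i^0$ because $C_i\ge W_{-i}(K)$. If she is cut, then
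$$
\begin{aligned}
p_i&\ge W_{-i}(K-k)-W_{-i}(K-k-y_i)\\
&\ge W_{-i}(K)-W_{-i}(K-y_i)\\
&\ge p_i^0-\big(v_i(x_i)-v_i(y_i)\big).
\end{aligned}
$$
The second line uses the concavity of $W_{-i}$. The third holds because $x_i$ maximizes $v_i(q)+W_{-i}(K-q)$.

The payments from $U$ thus fall by at most the value of the released units. This value is zero if $f=0$. If $f\ge1$, it is at most $\tau$, and Algorithm 1 sells at least one unit and earns at least $\tau$.

The comparison with $\mathcal L_1$ is the known monotonicity of VCG revenue for substitutes [Ausubel and Milgrom, 2002]. For completeness, note that $W(S)=\int_0^\infty\min\{K,n_S(z)\}\,dz$, where $n_S(z)$ counts the marginals of $S$ above $z$. So $W$ is submodular. For $S'=S\cup\{j\}$ with $j\notin S$, the VCG revenue on $S'$ is
$$W(S)-\sum_{i\in S}\big(W(S')-W(S'\setminus\{i\})\big)\ \ge\ W(S)-\sum_{i\in S}\big(W(S)-W(S\setminus\{i\})\big).$$
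The right side is the VCG revenue on $S$. ∎

### C.3 Welfare

*Proof of Theorem 5.* We may assume $U^+\ne\emptyset$. Write $W_0=W(U)$, so that $\tau\le kW_0/K$.

**The bound on $\rho_1$.** The sequence $\min\{w_l,\tau\}$ is nonincreasing, and its last $k$ terms sum to $\tau$. Its total is therefore at least $K\tau/k$. It follows that
$$\sum_{l=1}^K\max\{w_l,\tau\}\le W_0+K\tau-\frac{K\tau}k\le kW_0.$$

Call $\max\{v-\tau,0\}$ the *excess* of a marginal $v$. Let $\Gamma$ be the sum of the $K$ largest excesses in $Z_1\setminus U$, or $0$ if this set is empty. Each marginal is at most $\tau$ plus its excess, so
$$W(Z_1)\le\sum_{l=1}^K\max\{w_l,\tau\}+\Gamma\le kW_0+\Gamma.$$
If $\Gamma=0$, the bound follows from Proposition 2.

Otherwise some active buyer has a chain whose intermediaries are all outbid by $U$. No buyer with $x_i>0$ is outbid by $U$, so this chain avoids all such buyers. They are all cut, and $f=k$.

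A buyer outbid by $U$ has first marginal at most $w_K\le\tau$, so she is never a leader. Hence $Z_1\subseteq X$. Algorithm 1 serves the $k$ largest positive excesses in $X\setminus U$, or all of them if there are fewer. Suppose that it sells $z\ge1$ units with total value $\sigma$. Then $\mathcal{SW}=W_0-\tau+\sigma$, and
$$\Gamma\le\frac Kk(\sigma-z\tau)\le\frac Kk(\mathcal{SW}-W_0).$$
Therefore $W(Z_1)\le\max\{k,K/k\}\cdot\mathcal{SW}$.

**The bound on $\rho_\infty$.** Let $k=1$, so that $\tau=w_K$. It suffices to show that every marginal in $Z_\infty$ is at most $\mathcal{SW}$. Proposition 2 gives $w_1\le\mathcal{SW}$.

**Case 1: $f=0$.** The owner $o$ of $w_K$ is not cut. Let $S\supseteq U$ be the set of buyers who have a chain without $o$ as an intermediary. All marginals in $S\setminus U$ are at most $w_K\le v_o^1$, and fewer than $K$ marginals in $U$ exceed $w_K$. So $o$ is not outbid by $S$, and (1) gives $Z_\infty\subseteq S$. Every marginal in $S$ is at most $w_1$.

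**Case 2: $f=1$.** The final leader $u$ wins the released unit, so $w_K<v_u^1\le\mathcal{SW}$. No marginal in $X\setminus U$ exceeds $v_u^1$, and fewer than $K$ marginals in $U$ do. So $u$ is not outbid by $X$, and (1) gives $Z_\infty\subseteq X$. Every marginal in $X$ is at most $\max\{w_1,v_u^1\}\le\mathcal{SW}$. ∎
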